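# Consistent Anomaly Detection with m Alarms for m Contaminated Points: Vertex Cover Hardness Begins at m = n/4

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detection method should flag a remote point even when other points have been placed to hide it. We determine how far this requirement is compatible with the Consistency axiom of Wyke and Urner. We extend their Exile axiom as follows: when $m$ of the $n$ points are contaminated, every point whose distance from the clean points exceeds their diameter must be flagged. We allow at most $m$ flags, which is the least that Consistency permits.

Consistent methods with these properties exist exactly when $m<n/2$. We construct a scale-invariant one that runs in polynomial time for $m\le n/4$, and in time $2^{4m-n}\,\mathrm{poly}(n)$ beyond that. Conversely, for $m>n/4$ and $m\ge4$, *every* such method can be used to solve Vertex Cover on graphs of size proportional to $4m-n$. The reduction is deterministic for scale-invariant methods and zero-error randomized otherwise. Thus polynomial time is achievable for $m\le n/4+O(\log n)$ and, under the randomized Exponential Time Hypothesis, impossible for $m\ge n/4+\omega(\log n)$. We also correct a claim in Wyke's thesis by showing that Consistency, Richness and Exile are incompatible.

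## 1 Introduction

### 1.1 Background

Without labels, a user has few ways of checking the output of an anomaly detection method. Wyke [13], in work with Urner [14], proposed comparing methods by the axioms they satisfy. Two of these axioms are specific to anomalies. *Consistency* requires that the output stay the same when inliers draw together and outliers move away. *Exile* requires that a point be flagged if its distance from the rest of the data exceeds the diameter of the rest.

The thesis also reports that 21 added points cause Local Outlier Factor to give normal scores to remote regions. Its axioms offer no protection against such poisoning, because one added point next to an exile makes the Exile axiom vacuous. This raises the question of how much poisoning a consistent method can withstand, and at what computational cost.

### 1.2 Organization

- Section 2, Related Work, describes the closest results and the ideas we borrow.
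- Section 3, Theory, states the axioms and proves the upper and lower bounds.
- Section 4, Conclusion, lists the questions that remain open.

### 1.3 Theory

Our axiom *$m$-Exile* lets any $n-m$ points play the role of the clean data. It therefore protects an exile from being hidden by $m-1$ other points. An *$m$-detector* is a consistent method that satisfies $m$-Exile and flags at most $m$ points.

An $m$-detector exists exactly when $m<n/2$. For efficient methods, the limit is half as large. When $m\le n/4$, we obtain a polynomial-time $m$-detector from bipartite matching. When $m=\lfloor\mu n\rfloor$ for a constant $1/4<\mu<1/2$, no polynomial-time $m$-detector exists unless NP = ZPP, and no scale-invariant one exists unless P = NP. The lower bound assumes no symmetry, continuity or objective function.

The difficulty does not lie in finding the exiles. A nearest-neighbour rule finds them for every $m<n/2$. What is hard is choosing the remaining flags consistently. For $m\ge4$, we show that every $m$-detector has a graph of minimum degree $2m$ on whose subgraphs it solves small Vertex Cover instances exactly. A graph of this degree can be bipartite precisely when $m\le n/4$.

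## 2 Related Work

### 2.1 Axiomatic analysis

The framework of [13, 14] adapts Kleinberg's clustering axioms [7]. Its main result is that Scale Invariance, Richness and Consistency are incompatible. The thesis treats Exile only without poisoning and does not study computational complexity. We know of no later publication that addresses either issue in this framework.

Zadeh and Ben-David [15] avoid Kleinberg's impossibility by fixing the number of clusters, after which single linkage satisfies the axioms efficiently. Our bound on the number of flags is the analogous restriction.

### 2.2 Social choice and mechanism design

Our lower bound borrows the plan of the decisive-coalition proof of Arrow's theorem [2]. We transfer a property from one comparison to all comparisons, and then reduce a set with this property to a single member. Observation 6 adapts the standard passage from monotonicity to independence, as in Muller and Satterthwaite [8]. Related stability conditions are studied for nonbossy mechanisms [9].

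The strategy of first extracting structure from axioms and then proving that structure hard to compute was used for truthful mechanisms by Papadimitriou, Schapira and Singer [10].

### 2.3 Robust outlier removal

Retaining a subset of minimum diameter is a known defence against corrupted points [3]. Aggarwal et al. [1] compute such subsets in the plane using bipartite graphs that arise from the geometry. We work with arbitrary metrics and impose a bipartite graph in advance.

Hardt and Moitra [4] give a conditional computational threshold for the fraction of outliers in subspace recovery. In their setting, identifying the outliers is itself the hard task.

## 3 Theory

### 3.1 Setup

#### 3.1.1 Notation and basic definitions

We identify the data with $[n]$, where $n\ge4$. An *input* is a metric $d$ on the data. A *method* is a function $f$ that maps each input to a set $f(d)\subseteq[n]$ of *flagged* points. Its *inlier set* is $I(d)=[n]\setminus f(d)$.

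We write $xy$ for the pair $\{x,y\}$ and call $d(x,y)$ its length. A pair is *inside* a set $X$ if both of its points belong to $X$, and it *meets* $X$ if at least one does. We write $X+z$ and $X-x$ for adding and removing a point.

Throughout, $1\le m<n$ and
$$k=n-m,\qquad s=4m-n.$$

**Definition 1** (Exiled point). A point $e$ is *exiled by* a $k$-set $G$ if $\min_{g\in G}d(e,g)>\operatorname{diam}(G)$.

A *vertex cover* of a graph is a set that meets all of its edges. Deciding whether a graph $(V,E)$ has a cover of at most a given size is NP-complete [6]. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(|V|+|E|)}$ [5]. The same holds for randomized algorithms under randomized ETH.

#### 3.1.2 Axioms for anomaly detection

The first three axioms are from [13].

1. **Scale Invariance** (SI) - $f(\alpha d)=f(d)$ for all $\alpha>0$.
2. **Richness** (R) - Every set of at most $n/2$ points, including the empty set, is the output on some input with positive distances.
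3. **Consistency** (C) - If $d'\le d$ on the pairs inside $I(d)$ and $d'\ge d$ on all other pairs, then $f(d')=f(d)$.
4. **$m$-Exile** (E$_m$) - Every point that is exiled by some $k$-set is flagged.
5. **Budget** (B$_m$) - $|f(d)|\le m$ for every input.

The Exile axiom (E) of [13] is (E$_1$).

**Definition 2** ($m$-detector). An *$m$-detector* is a method that satisfies (C), (E$_m$) and (B$_m$).

### 3.2 Relationships between the Axioms

We first determine what the axioms exclude regardless of running time. We then state the main results and prove them in the remaining subsections.

#### 3.2.1 Inconsistency of (C), (R) and (E)

**Theorem 1.** *A method satisfying (C) and (E$_m$) flags at least $m$ points on every input with positive distances. In particular, no method satisfies (C), (R) and (E). Moreover, no $m$-detector exists if $m\ge n/2$.*

*Proof.* Suppose $|I(d)|>k$. Choose a $k$-set $G\subset I(d)$ and a point $e\in I(d)\setminus G$. Let $\delta$ and $\Delta$ be the smallest and largest lengths under $d$. Define $d'$ to be $\delta/2$ inside $G$, $\delta$ on the other pairs inside $I(d)$, and $\Delta$ elsewhere. This is an ultrametric, and $f(d')=f(d)$ by (C). However, $G$ exiles the inlier $e$ under $d'$, a contradiction. For $m=1$, this excludes the empty output required by (R).

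If $m\ge n/2$, take two disjoint $k$-sets. Give length 1 to the pairs inside either set and length 2 to all others. Every point is exiled by one of the two sets, so (B$_m$) fails. □

**Remark 1.** Theorem 2 of the thesis [13] asserts that (C), (R) and (E) can hold together, with or without Permutation Invariance. These two cases are incorrect. The proposed method $\mathsf{exthres}{-}\tau$ flags nothing when all distances are equal and small. Shrinking the distances among $n-1$ points is a consistent transformation of this input, but it creates an exile and changes the output.

#### 3.2.2 The threshold at $n/4$

**Theorem 2.** *For every $m<n/2$ there is a scale-invariant $m$-detector that can be computed with $2^{\max(s,0)}\,\mathrm{poly}(n)$ operations. For $m\le n/4$, it reads at most $(n+1)m$ distances and uses $O(nm\log n+nm^3)$ operations.*

**Theorem 3.** *Let $f$ be any $m$-detector, where $m\ge4$ and $n/4<m<n/2$. Given $f$ as a black box, a zero-error randomized algorithm decides Vertex Cover on all graphs with $|V|+2|E|\le s/2$ in expected time $\mathrm{poly}(n)$. If $f$ satisfies (SI), a deterministic polynomial-time algorithm does so with $\binom n2+1$ calls to $f$.*

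**Corollary 4.** *Let $f$ be an $m(n)$-detector for every $n$, and put $s(n)=4m(n)-n$. Suppose that $f$ satisfies (SI).*

1. *If $s(n)\ge n^\varepsilon$ for a fixed $\varepsilon>0$ and all large $n$, then $f$ is not computable in polynomial time unless P = NP.*
2. *If $s(n)/\log n\to\infty$, then $f$ is not computable in polynomial time under ETH.*
3. *If $m(n)=\lfloor\mu n\rfloor$ for a fixed $1/4<\mu<1/2$, then under ETH, $f$ is not computable in time $2^{o(n)}$ times a polynomial in the input length.*

*Without (SI), the same statements hold with NP = ZPP in place of P = NP and randomized ETH in place of ETH.*

#### 3.2.3 An efficient method satisfying (SI), (C), (E$_m$) and (B$_m$)

Fix a graph $\Gamma$ on $[n]$. The method $\mathsf{cover}{-}\Gamma$ works as follows.

1. Sort the edges of $\Gamma$ by decreasing length, breaking ties in a fixed order.
2. Start with $H=\emptyset$. For each edge $a$ in turn, *accept* $a$ into $H$ if $H\cup\{a\}$ has a vertex cover of size at most $m$. Otherwise *reject* it.
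3. Output a vertex cover of $H$ with exactly $m$ points, chosen by a fixed procedure that sees only the set $H$.

**Observation 5.** *The method $\mathsf{cover}{-}\Gamma$ satisfies (SI), (C) and (B$_m$). For every $k$-set $G$, its output meets every edge of $\Gamma$ longer than $\operatorname{diam}(G)$. If $\Gamma$ has minimum degree at least $2m$, it also satisfies (E$_m$).*

*Proof.* (SI) and (B$_m$) hold by construction.

Let $A$ be the output on $d$. It meets every accepted edge. It meets no rejected edge, since otherwise it would have witnessed that edge's acceptance. Hence a consistent transformation $d'$ shortens no accepted edge and lengthens no rejected edge. An accepted edge that preceded a rejected edge under $d$ therefore still precedes it under $d'$.

We check by induction along the new order that every decision is repeated. A previously accepted edge is accepted again, because $A$ covers it and all edges accepted so far. A previously rejected edge is rejected again, because the edges that caused its rejection have already been accepted. Thus $H$ is unchanged, which proves (C).

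Every edge longer than $\operatorname{diam}(G)$ meets the $m$-set $[n]\setminus G$. These edges come first in the order, so all of them are accepted.

Finally, suppose that $G$ exiles $e$ and that $e$ has degree at least $2m$. At most $m-1$ neighbours of $e$ lie outside $G$. So at least $m+1$ accepted edges contain $e$, and every cover of size $m$ contains $e$. □

*Proof of Theorem 2.* First let $m\le n/4$. Take two sides of $q=\lfloor n/2\rfloor\ge2m$ points each. Join point $i$ on the left to points $i+1,\dots,i+2m$ modulo $q$ on the right. If $n$ is odd, join the remaining point to $2m$ points on the left. This graph $\Gamma$ is bipartite, has degrees $2m$ or $2m+1$, and has at most $(n+1)m$ edges.

By Kőnig's theorem, the minimum size of a vertex cover in a bipartite graph equals the maximum size of a matching. We maintain a maximum matching of $H$, so that each acceptance test is one search for an augmenting path. Since $m$ points cover $H$, it has $O(m^2)$ edges, and each test takes $O(m^2)$ operations. Computing the final cover afresh from $H$ also fits within the claimed bound.

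Now let $s>0$. Split $[n]$ into sets $X,Y,W$ of sizes $n-2m$, $n-2m$ and $s$. Let $\Gamma$ contain all pairs except those inside $X$ or inside $Y$. Its minimum degree is $2m$.

To find a minimum cover of a subgraph, try each $W'\subseteq W$ as its intersection with $W$. No edge may lie inside $W\setminus W'$, and all neighbours of $W\setminus W'$ must join the cover. The remaining graph is bipartite. This takes $2^s\,\mathrm{poly}(n)$ operations.

In both cases, Observation 5 gives the axioms. □

#### 3.2.4 Every detector has a graph of minimum degree $2m$

In this subsection and the next, $f$ is an arbitrary $m$-detector with $4\le m<n/2$. All lengths lie in $[1,2]$, so the triangle inequality is automatic. By Theorem 1, every inlier set has exactly $k$ points. Put $\lambda=3/2$.

We will use the following consequence of (E$_m$) several times.

$(*)$ If $|T|\ge k$, all pairs inside $T$ have length at most $\lambda$, and all other pairs have length 2, then $I(d)\subseteq T$.

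**Observation 6.** *Let $I=I(d)$ and $J=I(d')$. Suppose that $d'\le d$ on the pairs inside $I$ but not inside $J$, and that $d\le d'$ on the pairs inside $J$ but not inside $I$. Then $I=J$.*

*Proof.* Let $d''=\min(d,d')$ on the pairs inside $I\cap J$, and $d''=\max(d,d')$ elsewhere. By the hypotheses, $d''$ is a consistent transformation of both $d$ and $d'$. Hence $I=I(d'')=J$. □

The next observation lets us move outliers *closer*, as long as they remain exiled.

**Observation 7.** *Let $R\subseteq f(d)$, and let $d'$ differ from $d$ only on pairs that meet $R$. If some $k$-set exiles every point of $R$ under $d'$, then $I(d')=I(d)$.*

*Proof.* Both inlier sets avoid $R$, so $d$ and $d'$ agree on every pair inside either of them. Apply Observation 6. □

**Definition 3** (Tolerance). A *window* is a pair of numbers $(\alpha,\rho)$ with $1\le\alpha<\rho<\lambda$. Let $I$ be a $k$-set and $D$ a set of pairs inside $I$. The *test input* for $I$, $D$ and $(\alpha,\rho)$ gives length

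- $\lambda$ to the pairs in $D$,
- $\alpha$ to the other pairs inside $I$,
- $\rho$ to all remaining pairs.

We say that $I$ *tolerates* $D$ at $(\alpha,\rho)$ if $I$ is the inlier set of this input.

By (E$_m$) and (B$_m$), every $k$-set tolerates $\emptyset$ at every window. Tolerance also restricts the output on other inputs.

**Observation 8.** *Suppose that $I$ tolerates $D$ at $(\alpha,\rho)$, and that all pairs in $D$ contain a common point. Let $x\in I$, $z\notin I$ and $W\subseteq I-x$ with $|W|\le2$. Suppose that an input $d$ satisfies the following for all $y\in I-x$:*

- *$d(x,y)\le\lambda$ if $xy\in D$, and $d(x,y)\le\alpha$ otherwise;*
- *$d(z,y)>\rho$ if $y\notin W$.*

*Then $I(d)\ne I-x+z$.*

*Proof.* Let $\gamma>\rho$ be the minimum of $d(z,y)$ over $y\in(I-x)\setminus W$. In the test input, change the distances from $z$ to be 1 on $W$ and $\gamma$ elsewhere. Call the result $d_1$.

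Since $m\ge4$, some $k$-set avoids $z$, $W$ and, if $D\neq\emptyset$, a common point of $D$. Under $d_1$, this set has diameter at most $\rho$ and exiles $z$. Thus $I(d_1)=I$ by Observation 7.

For $y\in I-x$ we have $d(x,y)\le d_1(x,y)$ and $d_1(z,y)\le d(z,y)$. If $I(d)=I-x+z$, then Observation 6 gives $I=I-x+z$, which is false. □

We now show that tolerance of a single pair is essentially independent of the surrounding inliers.

**Observation 9.** *If some $k$-set tolerates $\{a\}$ at $(\alpha,\rho)$, then every $k$-set containing the pair $a$ tolerates $\{a\}$ at $(\alpha,\rho')$, for every $\rho'\in(\rho,\lambda)$.*

*Proof.* Any two $k$-sets containing $a$ are connected by exchanges of points outside $a$, and the increase from $\rho$ to $\rho'$ can be divided among these exchanges. It therefore suffices to pass from a tolerating set $I$ to $I-b+z$, where $b\in I\setminus a$ and $z\notin I$.

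Let $T=I+z$ and choose $\rho<\beta'<\beta<\rho'$. Start from the test input $d_0$ for $I$. Lengthen all pairs not inside $T$ to 2, and lengthen the pairs $by$ with $y\in(T-b)\setminus a$ to $\beta$. Call the result $d$. By $(*)$, we have $I(d)=T-x$ for some $x$.

- Suppose $x\in a$. The pairs inside $I$ that contain $x$ are unchanged, and $d\ge d_0$ everywhere. Observation 6 gives $I=T-x$, which is false.
- Suppose $x\notin a$ and $x\ne b$. The set $T-b$ tolerates $\emptyset$ at $(\rho,\beta')$. Under $d$, the distances from $x$ to $T-b-x$ are at most $\rho$. The distances from $b$ to this set equal $\beta$, except on $W=a$. Observation 8 excludes $I(d)=T-x$.

Hence $I(d)=T-b$. For $e\in a$, the $k$-set $T-e$ has diameter at most $\beta<\rho'$. By Observation 7, we may set all pairs not inside $T$ to $\rho'$ without changing the output. By (C), we may then lengthen all pairs containing $b$ to $\rho'$, and shorten the pairs inside $T-b$ that contain $z$ to $\alpha$. This is the required test input. □

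**Definition 4** (Graph of a detector). For each pair $a$, let $I_a$ consist of $a$ and the $k-2$ smallest other indices. For a window $w$, the graph $\Gamma_w$ consists of the pairs $a$ such that $I_a$ does *not* tolerate $\{a\}$ at $w$. The window is *good* if $\Gamma_w$ has minimum degree at least $2m$.

The graph $\Gamma_w$ can be computed with $\binom n2$ calls to $f$. To bound its degree, we show that individually tolerated pairs at one point can be tolerated together.

**Observation 10.** *Let $h=n-2m$, and let $w_j=(\alpha_j,\rho_j)$ for $j\in[h]$ be windows with*
$$1<\alpha_1<\rho_1<\alpha_2<\dots<\alpha_h<\rho_h<\lambda.$$
*For any distinct points $e,b_1,\dots,b_h$, some pair $eb_i$ belongs to some $\Gamma_{w_j}$.*

*Proof.* Suppose otherwise. Put $D_j=\{eb_1,\dots,eb_j\}$ and $\rho_0=1$. We prove the following claim by induction on $j$.

> Every $k$-set containing $e,b_1,\dots,b_j$ tolerates $D_j$ at $(1,\sigma)$, for every $\sigma\in(\rho_j,\lambda)$.

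This holds for $j=0$. For $j\ge1$, fix such a set $I$ and such a number $\sigma$. Write $b=b_j$, choose $z\notin I$, and let $T=I+z$. Choose $\rho_j<\gamma'<\gamma<\sigma$. Define $d$ by giving length

- $\lambda$ to the pairs in $D_j$,
- $\gamma$ to the pairs $zy$ with $y\in I-e$,
- $\alpha_j$ to the pairs $by$ with $y\in I-e-b$,
- $1$ to the other pairs inside $T$, including $ez$,
- $2$ to all remaining pairs.

By $(*)$, we have $I(d)=T-x$ for some $x$.

Suppose $x=e$. Choose $\sigma'\in(\rho_{j-1},\alpha_j)$. By induction, $T-b$ tolerates $D_{j-1}$ at $(1,\sigma')$. The distances from $e$ to $T-b-e$ are the same as in that test input. The distances from $b$ to this set are $\alpha_j$ or $\gamma$, and both exceed $\sigma'$. This contradicts Observation 8 with $W=\emptyset$.

Suppose $x\in I-e$. Let $D=\{ex\}$ if $ex\in D_j$, and let $D=\emptyset$ otherwise. In the first case $ex\notin\Gamma_{w_j}$, so Observation 9 applies. In both cases, $I$ tolerates $D$ at $(\alpha_j,\gamma')$. Apart from a pair in $D$, the distances from $x$ to $I-x$ are at most $\alpha_j$. The distances from $z$ to $I-x-e$ equal $\gamma>\gamma'$. This contradicts Observation 8 with $W=\{e\}$.

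Hence $x=z$ and $I(d)=I$. The $k$-set $T-e$ has diameter $\gamma<\sigma$, so Observation 7 lets us set all pairs not inside $T$ to $\sigma$. By (C), we may then lengthen all pairs containing $z$ to $\sigma$, and shorten the pairs of length $\alpha_j$ to 1. This proves the claim.

Now take a set $I$ that tolerates $D_h$ at $(1,\sigma)$. In its test input, lengthen all pairs between $e$ and $[n]\setminus I$ to $\lambda$. By (C), the point $e$ remains an inlier. But the set
$$G=\{b_1,\dots,b_h\}\cup([n]\setminus I)$$
has $h+m=k$ points and diameter at most $\sigma$, and $e$ is at distance $\lambda$ from all of them. This contradicts (E$_m$). □

**Observation 11.**

1. *If $f$ satisfies (SI), then the window $(1,\theta)$ is good, where $\theta=1+\frac1{10n}$.*
2. *Without assuming (SI), at least half of the windows $\left(1+\frac{2i-1}{8K},\,1+\frac{2i}{8K}\right)$, $i\in[K]$, are good, where $K=8^n$.*

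*Proof.* If $w$ is not good, then some point has at least $(n-1)-(2m-1)=h$ non-neighbours in $\Gamma_w$. Call such a point, together with $h$ of its non-neighbours, a *witness* for $w$.

For the first statement, let $a\notin\Gamma_{(1,\theta)}$ and $j\in[h]$. Scale the test input for $I_a$ by $\theta^{2j-1}$, and then shorten $a$ back to $\lambda$. All lengths stay in $[1,2]$, since $\theta^{2n}<4/3$. By (SI) and (C), we get $a\notin\Gamma_{w_j}$ for $w_j=(\theta^{2j-1},\theta^{2j})$. A witness for $(1,\theta)$ would therefore be a witness for all of $w_1,\dots,w_h$, contrary to Observation 10.

For the second statement, there are at most $n2^n$ possible witnesses. By Observation 10, each serves fewer than $h$ of the listed windows. So fewer than $n^22^n\le K/2$ of these windows fail to be good. □

**Remark 2.** If the output of $f$ never depends on the length of a pair, then that pair belongs to no $\Gamma_w$. Hence every $m$-detector with $m\ge4$ depends on at least $nm$ pairs. For even $n$ and $m\le n/4$, the method of Theorem 2 attains this bound exactly.

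#### 3.2.5 Every detector solves Vertex Cover

**Observation 12.** *Let $w=(\alpha,\rho)$ be a window, let $H$ be a subgraph of $\Gamma_w$ on at most $k$ points, and let $0\le c<m$ be an integer. One call to $f$ decides whether $H$ has a vertex cover of size at most $c$.*

*Proof.* Choose a set $T$ of $k+c$ points that contains the vertices of $H$. Let $d$ give length $\lambda$ to the edges of $H$, $\alpha$ to the other pairs inside $T$, and 2 to all remaining pairs. By $(*)$, the set $I=I(d)$ lies in $T$. If no edge of $H$ is inside $I$, then $T\setminus I$ is a cover of size $c$.

Conversely, suppose that $H$ has a cover of size at most $c$, but that some edge $a$ of $H$ is inside $I$. Choose $\alpha<\rho_1<\rho_2<\rho$. Put $R=[n]\setminus T$, which is nonempty, and $Q=T\setminus I$. Each of the following steps preserves the output.

1. Set all pairs that meet $R$ to $\rho_1$. Observation 7 applies, because the cover leaves a $k$-subset of $T$ with diameter $\alpha$.
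2. Set all pairs inside $I$, except $a$, to $\alpha$. This is allowed by (C).
3. Set all pairs that meet $Q$ to $\rho_2$. Observation 7 applies, because for $e\in a$ and $r\in R$ the set $I-e+r$ has diameter $\rho_1$.
4. Lengthen the remaining pairs that meet $R$ to $\rho_2$. This is allowed by (C).

Thus $I$ tolerates $\{a\}$ at $(\alpha,\rho_2)$. By Observation 9, $I_a$ tolerates $\{a\}$ at $w$, which contradicts $a\in\Gamma_w$. □

*Proof of Theorem 3.* We first find a good window $w$ and compute $\Gamma_w$. Under (SI), we take $w=(1,\theta)$. Otherwise, we sample the windows of Observation 11 until one is good. This takes at most two trials in expectation, and all lengths have $O(n)$ bits.

Any two points have at least $2m+2m-n=s$ common neighbours in $\Gamma_w$. Given a graph $F=(V,E)$ with $|V|+2|E|\le s/2$, place its vertices at distinct points of $[n]$. For each edge $uv$ in turn, choose an unused neighbour $x$ of $u$, and then an unused common neighbour $y$ of $x$ and $v$. These choices exist because at most $s/2$ points are ever used. The paths $u,x,y,v$ form a subgraph $H$ of $\Gamma_w$.

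The graph $H$ is $F$ with every edge subdivided twice. Subdividing one edge twice raises the minimum size of a vertex cover by exactly one [11]. So, for $c_0\le|V|$, the graph $F$ has a cover of size at most $c_0$ exactly when $H$ has one of size at most $c=c_0+|E|$. Both $c$ and the number of vertices of $H$ are at most $s/2<m<k$. Observation 12 completes the proof. □

*Proof of Corollary 4.* Given a graph with $N=|V|+2|E|$, apply Theorem 3 with the least $n\ge16$ for which $s(n)\ge2N$. We can find this $n$ because, by Theorem 1, $m(n)$ is the size of the output of $f$ when all distances equal 1.

In the three cases we have $n=N^{O(1)}$, $n=2^{o(N)}$ and $n=O(N)$, respectively. The excluded running times would solve Vertex Cover in polynomial time in the first case, and in time $2^{o(N)}$ in the other two. Without (SI), these are expected running times of zero-error algorithms. □

#### 3.2.6 Varying the axioms

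The following remarks show how the threshold moves when one requirement changes.

**Remark 3** (Dropping Consistency). Let $\mathsf{knn}$ flag the $m$ points that are furthest from their $m$-th nearest neighbours, as in [12]. For $m<n/2$, each point of a $k$-set $G$ has score at most $\operatorname{diam}(G)$. A point exiled by $G$ has a larger score, since only $m-1$ other points lie outside $G$. So $\mathsf{knn}$ satisfies (SI), (E$_m$) and (B$_m$) in polynomial time.

**Remark 4** (Doubling the margin). Let $\Gamma$ be complete bipartite with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $m<\lfloor n/2\rfloor$. Then $\mathsf{cover}{-}\Gamma$ keeps inliers on both sides. By Observation 5 and the triangle inequality, its inlier set has diameter at most $2\operatorname{diam}(G)$ for every $k$-set $G$. The inlier set also intersects $G$, since $k>n/2$. So this consistent polynomial-time method flags every point at distance more than $2\operatorname{diam}(G)$ from $G$.

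**Remark 5** (Adding symmetry). No $m$-detector commutes with all relabellings of the points, as the input with equal distances shows. Call a method *symmetric* if it does so on inputs whose distances are all distinct. For complete $\Gamma$, the output of $\mathsf{cover}{-}\Gamma$ is the set of points of degree $n-1$ in $H$, so this method is symmetric. Branching on the endpoints of uncovered edges computes it in time $2^m\,\mathrm{poly}(n)$.

Conversely, let $f$ be a symmetric, scale-invariant $m$-detector with $m\ge4$. Let $w=(\alpha,\rho)$ with $1<\alpha<\rho<\theta$, and suppose $a\notin\Gamma_w$. In the test input, replace the lengths $\alpha$ by distinct values in $(1,\alpha)$, and the lengths $\rho$ by distinct values in $(\rho,\theta)$. By (C), the output is unchanged. For any pair $a'$, relabel $(I_a,a)$ as $(I_{a'},a')$. Symmetry and (C) then give $a'\notin\Gamma_{(1,\theta)}$. So $\Gamma_{(1,\theta)}$ has no edges, contrary to Observation 11.

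Thus $\Gamma_w$ is complete, and Observation 12 solves Vertex Cover on all graphs with fewer than $m$ vertices. As in Corollary 4, ETH excludes polynomial time for such detectors once $m/\log n\to\infty$.

We summarize the methods in Table 3.1.

| | (SI) | (C) | (E$_m$) | (B$_m$) | Range | Time |
|---|---|---|---|---|---|---|
| $\mathsf{cover}{-}\Gamma$, sparse bipartite | ✔ | ✔ | ✔ | ✔ | $m\le n/4$ | $\mathrm{poly}(n)$ |
| $\mathsf{cover}{-}\Gamma$, bipartite plus $s$ points | ✔ | ✔ | ✔ | ✔ | $n/4<m<n/2$ | $2^{4m-n}\,\mathrm{poly}(n)$ |
| $\mathsf{cover}{-}\Gamma$, complete (symmetric) | ✔ | ✔ | ✔ | ✔ | $m<n/2$ | $2^m\,\mathrm{poly}(n)$ |
| $\mathsf{cover}{-}\Gamma$, complete bipartite | ✔ | ✔ | margin 2 | ✔ | $m<\lfloor n/2\rfloor$ | $\mathrm{poly}(n)$ |
| $\mathsf{knn}$ | ✔ | not claimed | ✔ | ✔ | $m<n/2$ | $\mathrm{poly}(n)$ |

Table 3.1: Summary of methods and their guarantees

## 4 Conclusion

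For consistent methods with the smallest possible alarm budget, the Exile guarantee extends from one contaminated point to any minority of the data. It extends in polynomial time up to $n/4+O(\log n)$ points, and under randomized ETH it does not extend to $n/4+\omega(\log n)$.

Our lower bound uses the exact budget $m$, the original margin of one diameter, and general metric inputs. We leave open whether the threshold persists with a larger budget, with a margin strictly between one and two diameters, or in Euclidean spaces of fixed dimension.

## Bibliography

[1] Alok Aggarwal, Hiroshi Imai, Naoki Katoh, and Subhash Suri. "Finding k Points with Minimum Diameter and Related Problems". In: *Journal of Algorithms* 12.1 (1991), pp. 38–56.

[2] Kenneth J. Arrow. *Social Choice and Individual Values*. 2nd ed. Wiley, 1963.

[3] El Mahdi El Mhamdi, Rachid Guerraoui, and Sébastien Rouault. "The Hidden Vulnerability of Distributed Learning in Byzantium". In: *ICML*. 2018.

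[4] Moritz Hardt and Ankur Moitra. "Algorithms and Hardness for Robust Subspace Recovery". In: *COLT*. 2013.

[5] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. "Which Problems Have Strongly Exponential Complexity?" In: *Journal of Computer and System Sciences* 63.4 (2001), pp. 512–530.

[6] Richard M. Karp. "Reducibility among Combinatorial Problems". In: *Complexity of Computer Computations*. 1972, pp. 85–103.

[7] Jon M. Kleinberg. "An Impossibility Theorem for Clustering". In: *NIPS*. 2002, pp. 446–453.

[8] Eitan Muller and Mark A. Satterthwaite. "The Equivalence of Strong Positive Association and Strategy-Proofness". In: *Journal of Economic Theory* 14.2 (1977), pp. 412–418.

[9] Renato Paes Leme, Jon Schneider, and Hanrui Zhang. *Nonbossy Mechanisms: Mechanism Design Robust to Secondary Goals*. arXiv:2307.11967. 2023.

[10] Christos Papadimitriou, Michael Schapira, and Yaron Singer. "On the Hardness of Being Truthful". In: *FOCS*. 2008.

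[11] Svatopluk Poljak. "A Note on Stable Sets and Colorings of Graphs". In: *Commentationes Mathematicae Universitatis Carolinae* 15.2 (1974), pp. 307–309.

[12] Sridhar Ramaswamy, Rajeev Rastogi, and Kyuseok Shim. "Efficient Algorithms for Mining Outliers from Large Data Sets". In: *SIGMOD*. 2000, pp. 427–438.

[13] Chester Wyke. *An Axiomatic Perspective on Anomaly Detection*. MSc thesis. York University, 2024.

[14] Chester Wyke and Ruth Urner. "An Axiomatic Perspective on Anomaly Detection". In: *ECAI*. 2024.

[15] Reza Bosagh Zadeh and Shai Ben-David. "A Uniqueness Theorem for Clustering". In: *UAI*. 2009. arXiv:1205.2600.
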